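# The Price of Omitting Post-Replications in the Evaluation of Simulation-Optimization Algorithms under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

The mean performance of a simulation-optimization algorithm is usually estimated by spending a fixed fraction of the total budget $T$ on fresh replications at the returned solutions. We determine how far this fraction can be reduced when the algorithm's own replications are also used. We assume Gaussian noise of known variance, a fixed budget per run, and an unstructured objective. For five classes of comparison-based algorithms we find the worst-case order of the minimax mean squared error. Without fresh replications it is $1/T$ for Barker acceptance, $(\log\log T)/T$ for Metropolis acceptance, $(\log T)^{1/2}/T$ for $\epsilon$-greedy comparisons, $(\log T)^{3/2}/T$ for greedy comparisons, and $(\log T/\log\log T)^2/T$ for comparisons with thresholds. In the last four classes, guaranteeing the canonical rate requires a fixed fraction of fresh replications. For an algorithm that takes one Kiefer–Wolfowitz step, consistent estimation without fresh replications is impossible in the worst case.

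General Terms: Simulation, Optimization, Performance

## 1. INTRODUCTION

A simulation-optimization algorithm tries to maximize a function $g$ that it observes only through noisy replications. After $t$ replications it returns a solution $X(t)$, whose quality is

$$V(t):=g(X(t)).$$

Guo and Henderson [n.d.] ask how $T$ replications should be spent in order to estimate $\mu:=EV(t)$. They run the algorithm $n$ times and assess each returned solution with $m$ fresh replications, which we call *post-replications*. When the noise has unit variance, their Theorem 3.3 gives

$$m=\sqrt{t/\operatorname{Var}V(t)},\qquad \text{MSE}=\big(1+\sqrt{t\operatorname{Var}V(t)}\big)^2/T,$$

where MSE denotes mean squared error. A fixed fraction of $T$ thus goes to assessment, and the $nt$ outputs generated during optimization are discarded.

In this paper we ask how far the assessment can be cut if those outputs are kept. The question also arises when records of past runs survive but the simulation model is no longer available. The output recorded at $X(t)$ is a biased estimate of $V(t)$, because that output helped to select $X(t)$. The issue is whether the bias can be estimated from the records, and at what cost in variance.

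The answer depends on how the algorithm makes its decisions. For an algorithm that compares outputs sharply, the bias is an integral over the boundary on which a comparison is tied. An adaptive algorithm simulates different solutions on the two sides of that boundary, so the integrand may be visible from one side only. The cost of extrapolating to the boundary determines the convergence rate.

Post-replications are standard in solver comparisons; see Eckman et al. [2023]. The closest work on doing without them is that of Chen et al. [2026]. They consider $n$ nonadaptive decisions, each of which thresholds one Gaussian observation, and show that the minimax MSE for the value of the decisions has order $\sqrt{\log n}/n$. Their estimator smooths the identity of Stein [1981] with a kernel, an idea also used by Gupta and Rusmevichientong [2021], and we adopt it. The same rate holds for normal mixture densities [Kim 2014], where the lower bound uses Hermite perturbations of a Gaussian mixing law. Our perturbations are of a similar kind. Chou et al. [2025] and Shah and Li [2026] evaluate nonadaptive selection rules by holding out data.

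Three other ideas are borrowed. Randomized selection is known to permit bias correction [Tian and Taylor 2018; Nie et al. 2018]. Our result for Barker acceptance is a direct instance and serves only as a baseline. Conditioning on the pooled mean of two stages goes back to Cohen and Sackrowitz [1989], and boundary kernels to Gasser and Müller [1979].

Our contributions, all for Gaussian noise of known variance, are the following.

— We prove that the nonadaptive rate $\sqrt{\log n}/n$ is unattainable for hill climbing with as few as three replications. The sharp rate is $(\log n)^{3/2}/n$. We also find the sharp rates for Metropolis, $\epsilon$-greedy and threshold versions of the search.

— We determine the order of the error for every number of post-replications between $0$ and $n$. The lower bounds allow post-replications to be placed anywhere and chosen sequentially.

— We give an explicit estimator of the whole mean performance plot of any rank-based algorithm. It uses no post-replications, and its added error grows only polylogarithmically in $t$.

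— We exhibit an algorithm for which any number of records improves the worst-case error by at most a constant factor.

Section 2 defines the model. Section 3 presents the estimators, Section 4 presents the lower bounds, and Section 5 summarizes. Proofs are sketched in the text and given in full in Appendix C.

## 2. FRAMEWORK

A replication at $x$ returns $g(x)$ plus an independent $\mathcal N(0,1)$ error. A run simulates solutions $x_1,\dots,x_t$, not necessarily distinct, and obtains outputs $Y=(Y_1,\dots,Y_t)$. It returns one of these solutions, $X(t)=x_J$. Its *record* consists of its random seed, solutions, outputs and decisions. We write $V$ for $V(t)$.

An evaluation procedure knows the algorithm and receives the records of $n\ge1$ independent runs. It may then make $N$ post-replications, at solutions chosen sequentially and possibly at random. Thus $T=nt+N$. The minimax error is

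$$R(n,N):=\inf_{\hat\mu}\ \sup_{g:\ \operatorname{Var}V\le4}E(\hat\mu-\mu)^2,$$

where the infimum is over all such procedures and $g$ ranges over measurable functions. One post-replication per run already gives an error of order $1/n$, so we assume throughout that $0\le N\le n$. Put

$$L:=3+\log\frac{n+1}{N+1}.$$

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they may depend on the algorithm and on $t$, but not on $g$, $n$ or $N$. The symbol $\asymp$ denotes equality up to such constants.

**Definition 2.1.** Fix a function $r:\mathbb R\to[0,1]$ and a finite set $\mathcal F$ of nonconstant affine functions on $\mathbb R^t$. A *comparison algorithm* draws a seed $\omega$ and then makes $t$ replications and at most $\nu$ comparisons, in any order. A comparison selects a function $\ell\in\mathcal F$ of the outputs already obtained. It yields a bit that equals $1$ with conditional probability $r(\ell(Y))$. Every choice made by the algorithm, including $J$, is a function of $\omega$ and the earlier bits.

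We consider five classes, and associate a function $\Psi$ with each. In the table, $0<\epsilon<1/2$ is fixed.

| Class | $r(u)$ | Functions in $\mathcal F$ | $\Psi(L)$ |
|---|---|---|---|
| Barker | $1/(1+e^{-u})$ | linear | $1$ |
| Metropolis | $\max\{0,1-e^{-u}\}$ | linear | $\log L$ |
| $\epsilon$-greedy | $\epsilon+(1-2\epsilon)\mathbb I(u>0)$ | linear | $L^{1/2}$ |
| Greedy | $\mathbb I(u>0)$ | linear | $L^{3/2}$ |
| Threshold | $\mathbb I(u>0)$ | affine | $(L/\log L)^2$ |

In simulated annealing, $u$ is the incumbent's observed lead divided by the temperature, and $r(u)$ is the probability of retaining the incumbent. Hill climbing, Nelder–Mead and successive halving are greedy. A procedure that tests whether a difference of sample means exceeds a fixed tolerance belongs to the threshold class.

Given $\omega$, a complete bit string $z$ is called a *branch*. It determines the simulated solutions, their true values $\theta\in\mathbb R^t$, the index $J$, the functions $\ell_i$, and the *weight*

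$$w(y):=\prod_{i:z_i=1}r(\ell_i(y))\prod_{i:z_i=0}\big(1-r(\ell_i(y))\big).$$

Let $\phi$ be the standard normal density in the appropriate dimension. Multiplying the successive conditional densities of outputs and bits gives

$$P(z,\ Y\in dy\mid\omega)=w(y)\,\phi(y-\theta)\,dy. \tag{1}$$

## 3. ESTIMATION FROM THE RECORDS

### 3.1. The Single-Budget Case

By (1), the selection bias is

$$E[Y_J-V\mid\omega]=\sum_z\partial_J(w*\phi)(\theta), \tag{2}$$

where $*$ denotes convolution. For Barker acceptance it is removed by subtracting $\partial_Jw(Y)/w(Y)$. For Metropolis acceptance this correction can have infinite variance, and for sharp comparisons $w$ is discontinuous.

We therefore replace $w$ in the numerator by a smoothed weight $\chi$, constructed in Appendix C. We also simulate $x_1,\dots,x_t$ once more in each of the first $n_0:=\lfloor N/t\rfloor$ runs. For such a run, let $\bar Y$ be the average of the old and new output vectors. With $\phi_{1/2}$ the $\mathcal N(0,I/2)$ density, define

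$$B:=\frac{\partial_J((w-\chi)*\phi_{1/2})(\bar Y)}{(w*\phi_{1/2})(\bar Y)},\qquad
\hat\mu:=\frac1n\sum_{i=1}^n\left[Y_J-\frac{\partial_J\chi(Y)}{w(Y)}\right]_i-\frac1{n_0}\sum_{i=1}^{n_0}B_i. \tag{3}$$

The subscript $i$ indexes runs. The last term is omitted when $n_0=0$.

**Theorem 3.1.** *For every comparison algorithm in one of the five classes, $\chi$ can be chosen, without knowledge of $g$, so that*

$$E(\hat\mu-\mu)^2\le C\,\frac{\operatorname{Var}V+\Psi(L)}{n}$$

*whenever $\operatorname{Var}V<\infty$. If $N\ge t$, then $\hat\mu$ is unbiased.*

The share of post-replications enters only through its logarithm. Reducing that share is therefore inexpensive, in terms of convergence rate, for every algorithm in these classes.

*Proof Sketch.* We average translates of $w$ against a kernel that reproduces polynomials of degree less than $k$. The translates must remain inside the support of $w$, since the branch is never observed elsewhere. The remaining bias is at most exponentially small in $k$. The variance depends on how far the translates can move and on how $w$ vanishes at the boundary. □

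### 3.2. The Multiple-Budget Case

Call an algorithm *rank-based* if it chooses each solution as a function of its seed and the ordering of the earlier outputs, and if $X(t)$ is the solution with the largest of the first $t$ outputs. Its runs can be truncated to give runs at every smaller budget.

For a budget $t\ge2$, let $Y_{(1)}>Y_{(2)}$ be the two largest of the first $t$ outputs. Let $\kappa$ be the polynomial of Appendix A with $k=\lceil\log(nt)\rceil$ and $\rho=\sqrt k/5$, set to zero outside $[0,\rho]$. Define

$$\hat\mu(t):=\frac1n\sum_{i=1}^n\big[Y_{(1)}-\kappa(Y_{(1)}-Y_{(2)})\big]_i .$$

**Theorem 3.2.** *There is a universal constant $C$ such that, for every rank-based algorithm and every $t\ge2$ with $\operatorname{Var}V(t)<\infty$,*

$$E\big(\hat\mu(t)-EV(t)\big)^2\le C\,\frac{\operatorname{Var}V(t)+(\log t)^{1/2}(\log nt)^{3/2}}{n}.$$

A single collection of $n$ runs therefore yields the whole performance plot. At each budget, the best observed output is corrected by a function of its margin over the runner-up.

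*Proof Sketch.* Given the ordering and the other outputs, the largest output is a truncated normal variable. The argument for Theorem 3.1 then becomes one-dimensional. □

## 4. LOWER BOUNDS

### 4.1. Local Search

Let $t\ge3$, and take the feasible region $[0,1)\times\{0,1\}^{t-1}$. *Local search* starts by simulating $x_1=(\omega,0,\dots,0)$, with $\omega$ uniform. At step $j=2,\dots,t$, it forms $x_j$ by setting bit $j-1$ of the incumbent to $1$, and simulates $x_j$ once. It retains the incumbent with probability $r(u)$, where $u$ is the incumbent's stored output minus $Y_j$. Otherwise $x_j$ becomes the incumbent. The final incumbent is returned.

This defines one algorithm in each of the first four classes. For the threshold class we modify the first step. If $|Y_1-Y_2|\le1$, the search retains $x_1$ and continues greedily. Otherwise it returns whichever of $x_1,x_2$ has the larger output, and its unused replications are made at $x_2$ and ignored.

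**Theorem 4.1.** *For each of these five algorithms, every $t\ge3$, and all $0\le N\le n$,*

$$R(n,N)\asymp\frac{\Psi(L)}{n}.$$

*Proof Sketch.* We introduce a dependence between $g(x_1)-g(x_2)$ and the values of the solutions that are visited only if the search continues from $x_1$. The dependence is described by a polynomial. This polynomial is large at the boundary of the continuation region, where it affects $\mu$, and small inside the region, where the records could detect it. It may be enormous outside the region, where only post-replications can detect it. Their number limits its degree. □

**Corollary 4.2.** *Consider any of these algorithms other than the Barker version, and let $T\to\infty$ with $t$ fixed and $N\le n$. Then $R(n,N)=O(1/T)$ if and only if $N/T$ is eventually bounded away from zero. If $N\le T^\gamma$ for a fixed $\gamma<1$, then $R(n,N)\asymp\Psi(\log T)/T$.*

*Proof.* We have $n\asymp T$. The function $\Psi(L)$ stays bounded exactly when $L$ does, and $N\le T^\gamma$ implies $L\asymp\log T$. □

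A fixed assessment share, as in the allocation of Guo and Henderson, is thus necessary for the canonical rate, however the records are used. The Barker and Metropolis rules differ here because the Metropolis rule never rejects an apparent improvement.

### 4.2. A Kiefer–Wolfowitz Step

A comparison algorithm has finitely many branches for each seed. We now show that the situation can be much worse when the next solution depends continuously on the outputs.

Take the feasible region $[0,1)\times\mathbb R$ and $t=3$. Draw $\omega$ uniformly and simulate $(\omega,1)$ and $(\omega,-1)$. Form the central difference $U=(Y_1-Y_2)/2$ and simulate $(\omega,U)$, which is one gradient step from $(\omega,0)$. Return the solution with the largest of the three outputs.

**Theorem 4.3.** *For this algorithm and all $0\le N\le n$,*

$$R(n,N)\asymp\frac1{N+1}.$$

In particular, $R(n,0)$ does not tend to zero, although every returned solution has been simulated and the noise distribution is known.

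*Proof Sketch.* We construct two random families of analytic functions on the line. They produce identically distributed records but different mean performance. □

## 5. SUMMARY

We have determined, up to constants, the worst-case cost of reducing the assessment share for five classes of comparison algorithms. The cost is at most polylogarithmic, and in four of the classes it cannot be avoided. A single gradient step can make post-replications indispensable.

The lower bounds remain valid for any noise class that contains the standard normal distribution. The upper bounds of Section 3 use that distribution in an essential way. The hard objectives vary without smoothness from one starting point to another, so additional structure on $g$ may permit faster rates. Except in Theorem 3.2, we have not tracked the dependence on $t$. We make no claim about the distribution function or quantiles of $V(t)$.

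## A. KERNELS

Let $P_j$ be the Legendre polynomials. We use the following standard facts [Szegő 1975]. They are orthogonal on $[-1,1]$, with $\int_{-1}^1 P_j^2=1/(j+\frac12)$ and $P_j(-x)=(-1)^jP_j(x)$. On $[-1,1]$,

$$|P_j|\le P_j(1)=1,\qquad |P_j'|\le P_j'(1)=\tfrac12j(j+1),\qquad P_{2j}(0)^2\asymp\tfrac1{j+1},$$

and $|P_j(x)|\le j^{-1/2}(1-x^2)^{-1/4}$ for $j\ge1$. We also use Bernstein's growth bound: a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^k$ at every $z\in\mathbb C$.

For $k\ge1$ and $\rho>0$, define

$$K(s):=1-\tfrac12(P_{k-1}+P_k)(1-2s/\rho),\qquad \kappa:=K',\qquad
\kappa^\circ(s):=\frac1\rho\sum_{j<k}(j+\tfrac12)P_j(0)P_j(s/\rho).$$

**Lemma A.1.** *For every polynomial $F$ of degree less than $k$,*

$$\int_0^\rho\kappa F=\int_{-\rho}^\rho\kappa^\circ F=F(0).$$

*Moreover:*

(a) $\kappa(0)=\int_0^\rho\kappa^2=\max_{[0,\rho]}|\kappa|=k^2/\rho$, *and* $|\kappa(\rho)|=k/\rho$.

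(b) $0\le K(s)\le\min\{2,k^2s/\rho\}$ *on* $[0,\rho]$. *If $k\ge2$, then $K(s)\ge\frac12$ for $32\rho/k^2\le s\le\rho/2$.*

(c) $\kappa^\circ(0)=\int_{-\rho}^\rho(\kappa^\circ)^2\asymp k/\rho$, *and* $|\kappa^\circ|\le k^2/\rho$ *on* $[-\rho,\rho]$.

**Lemma A.2.** *Let $\rho=20\sqrt k$, and let $q$ be a polynomial of degree at most $k$ with $|q|\le k^2$ on $[0,\rho]$. Then, with $C$ universal,*

$$|q(z)|\le k^2(3e)^ke^{|z|^2/900}\quad(z\in\mathbb C),\qquad \int_{|u|>\rho}|q(u)|^2e^{-u^2/8}\,du\le C.$$

## B. A LEMMA FOR THE LOWER BOUNDS

The algorithms of Section 4 remain in the slice of the feasible region selected by $\omega$, and behave in the same way in every slice. Let a random parameter $\xi$ specify the objective on one slice. Let $P_0$ be the joint law of $\xi$ and one run on that slice, and let $\Lambda$ be the record with $\omega$ omitted. Norms refer to $P_0$.

**Lemma B.1.** *Suppose that $h=h(\xi)$ satisfies*

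(i) $E_0h=0$, $\ E_0h^2\le1$, *and* $E_0[(1+h^2)V^2]\le5/2$;

(ii) $n\,\|E_0[h\mid\Lambda]\|_2^2\le1/100$;

(iii) $\min\{\sqrt{nN}\,\|h\|_4^2,\ N\|h\|_\infty^2\}\le1/100$.

*Then $R(n,N)\ge(E_0[hV])^2/32$.*

The proof adapts the method of two fuzzy hypotheses [Tsybakov 2009] to post-replications chosen after the records have been seen.

## REFERENCES

CHEN, J., LEI, L., SUDIJONO, T., SUN, L., AND XIE, T. 2026. Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

CHOU, W., GRAY, C., KALLUS, N., BIBAUT, A., AND EJDEMYR, S. 2025. Evaluating decision rules across many weak experiments. arXiv:2502.08763.

COHEN, A. AND SACKROWITZ, H. B. 1989. Two stage conditionally unbiased estimators of the selected mean. *Statist. Probab. Lett. 8*, 273–278.

ECKMAN, D. J., HENDERSON, S. G., AND SHASHAANI, S. 2023. Diagnostic tools for evaluating and comparing simulation-optimization algorithms. *INFORMS J. Comput. 35*, 350–367.

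GASSER, T. AND MÜLLER, H.-G. 1979. Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*. Springer.

GUO, E. A. AND HENDERSON, S. G. n.d. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript, Cornell University.

GUPTA, V. AND RUSMEVICHIENTONG, P. 2021. Small-data, large-scale linear optimization with uncertain objectives. *Management Sci. 67*, 220–241.

KIM, A. K. H. 2014. Minimax bounds for estimation of normal mixtures. *Bernoulli 20*, 1802–1818.

NIE, X., TIAN, X., TAYLOR, J., AND ZOU, J. 2018. Why adaptively collected data have negative bias and how to correct for it. In *Proceedings of AISTATS*.

SHAH, S. AND LI, Y. 2026. Holdout best-of-N: Unbiased evaluation and its cost. arXiv:2610.08719.

STEIN, C. M. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist. 9*, 1135–1151.

SZEGŐ, G. 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

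TIAN, X. AND TAYLOR, J. 2018. Selective inference with a randomized response. *Ann. Statist. 46*, 679–710.

TSYBAKOV, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

## C. PROOFS

**Proof of Lemma A.1.** We have $K(0)=0$ and $K(\rho)=1$, and $K-1$ is orthogonal on $[0,\rho]$ to polynomials of degree at most $k-2$. Integration by parts gives $\int_0^\rho\kappa F=F(0)$. The identity for $\kappa^\circ$ is the Legendre expansion of $F$ evaluated at $0$. Taking $F$ to be the kernel itself gives the two squared integrals.

The remaining claims of (a) and (c), and the first claim of (b), follow from the listed values and bounds for $P_j$ and $P_j'$. Finally, if $s\le\rho/2$ and $x=1-2s/\rho$, then $1-x^2\ge2s/\rho$. Since $k-1\ge k/2$, it follows that $|1-K(s)|\le(k^2s/(2\rho))^{-1/4}$. This proves the second claim of (b). □

**Proof of Lemma A.2.** Bernstein's growth bound gives

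$$|q(z)|\le k^2(3+4|z|/\rho)^k\le k^23^ke^{\sqrt k|z|/15},$$

and $\sqrt k|z|/15\le k+|z|^2/900$. The integral is therefore at most $Ck^4(3e)^{2k}e^{-\rho^2/10}$. This is bounded because $\rho^2/10=40k$. □

**Proof of Theorem 3.1.** Only finitely many weights $w$ can occur. We treat each separately, ignoring those that vanish almost everywhere.

For Barker acceptance, take $\chi=w$. Then $|\partial_J\chi|\le Cw$ and $B=0$, and the result follows from Step 3 below.

For the other classes we use either $\kappa$ on $S=[0,\rho]$ or $\kappa^\circ$ on $S=[-\rho,\rho]$. Denote the chosen kernel, extended by zero, by $\kappa_*$. The parameters are as follows.

| Class | Kernel | $k$ | $\rho$ |
|---|---|---|---|
| Metropolis | $\kappa$ | $\lceil L\rceil$ | $1$ |
| $\epsilon$-greedy | $\kappa^\circ$ | $\lceil L\rceil$ | $\sqrt k/5$ |
| Greedy | $\kappa$ | $\lceil L\rceil$ | $\sqrt k/5$ |
| Threshold | $\kappa$ | $\lceil4L/\log L\rceil$ | a constant in $(0,1]$ |

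*Step 1: construction of $\chi$.* We find a finite decomposition $w=\sum_\alpha w_\alpha$ and unit vectors $v_\alpha$, independent of $L$, such that

$$|w_\alpha(y-sv_\alpha)|\le Cw(y)\quad\text{for each }s\in S\text{ and almost every }y. \tag{4}$$

We then set

$$\chi(y):=\sum_\alpha\int_S\kappa_*(s)\,w_\alpha(y-sv_\alpha)\,ds,$$

and show that $\chi$ has a Lipschitz version satisfying

$$\sup_\theta\int_{w>0}\frac{(\partial_J\chi)^2}{w}\,\phi(y-\theta)\,dy\le C\Psi(L). \tag{5}$$

Except in the threshold class, the decomposition has a single term.

First consider an open polyhedron $P=\{y:\lambda_i(y)>0\ \forall i\}$, with each $\lambda_i$ affine, and a unit vector $v$ with $\partial_v\lambda_i\ne0$ for all $i$. Put $s_i(y):=\lambda_i(y)/\partial_v\lambda_i$. The set $\{s:y-sv\in P\}$ is an interval $(s^-,s^+)$, possibly empty. Each endpoint is infinite or is a maximum or minimum of some of the $s_i$. If $K_*$ is a primitive of $\kappa_*$, then

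$$\chi_P(y):=\int\kappa_*(s)\,\mathbb I_P(y-sv)\,ds=K_*(s^+)-K_*(\min\{s^-,s^+\}).$$

This function is Lipschitz, and $|\nabla\chi_P|\le C\sum_i|\kappa_*(s_i)|$ almost everywhere. Since $\partial_vs_i=1$, each $s_i$ is normal with variance at least $1$ under $\mathcal N(\theta,I)$. Hence

$$\int|\nabla\chi_P|^2\phi(y-\theta)\,dy\le C\int\kappa_*^2. \tag{6}$$

*Greedy class.* Here $w=\mathbb I_P$ almost everywhere, for a nonempty open convex cone $P$. Take $v\in P$. Then $P+sv\subset P$ for $s\ge0$, which gives (4). Inequality (6) gives (5), since $\int\kappa_*^2=5k^{3/2}$.

*$\epsilon$-greedy class.* Here $\epsilon^\nu\le w\le1$, so (4) holds for every $v$. The weight is constant on the cells cut out by finitely many hyperplanes. Take $v$ parallel to none of them. Then (6) and Lemma A.1(c) give (5).

*Threshold class.* Here $w=\mathbb I_P$ almost everywhere, for a nonempty open polyhedron $P$. We claim that there are $\rho\in(0,1]$ and finitely many unit vectors $v_\alpha$, parallel to none of its defining hyperplanes, such that each $y\in P$ satisfies $y+\rho v_\alpha\in P$ for some $\alpha$.

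Indeed, the closure of $P$ is the sum of a compact polytope and a cone. Translating one ball in $P$ by elements of that cone shows that every $y\in P$ is within a fixed distance of the center of a ball in $P$ of fixed radius $\delta$. Move this center a distance $\delta/2$ directly away from $y$, and shrink the radius to $\delta/4$. The new ball lies in $P$, is at distance at least $\delta/4$ from $y$, and subtends an angle at $y$ that is bounded below. A sufficiently fine finite net of admissible directions therefore contains one that points into it. By convexity, the claim holds with $\rho=\min\{1,\delta/4\}$.

Let $w_\alpha$ be the indicator of those $y\in P$ for which $\alpha$ is the first index with $y+\rho v_\alpha\in P$. Convexity gives (4). Up to null sets, each $w_\alpha$ is a finite sum of indicators of polyhedra whose defining hyperplanes are parallel to those of $P$. Thus (6) gives (5), since $\int\kappa_*^2\le Ck^2$.

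*Metropolis class.* Let $I=\{i:z_i=1\}$ and $\bar r(u):=1-r(u)=e^{-\max\{u,0\}}$. If $I$ is empty, then $|\nabla w|\le Cw$, and we take $\chi=w$ as in the Barker case. Otherwise take $v$ in the open cone $\{w>0\}=\{\ell_i>0\ \forall i\in I\}$.

Along $y-sv$, $0\le s\le1$, each factor $r(\ell_i)$ with $i\in I$ is nonincreasing. Each factor $\bar r(\ell_i)$ is monotone and changes by at most a constant multiple. This gives (4). Since $w$ is Lipschitz, so is $\chi$.

For $y$ with $w(y)>0$, put

$$d:=\min\Big\{1,\ \min_{i\in I}\frac{\ell_i(y)}{\ell_i(v)}\Big\},\qquad F(s):=(\partial_Jw)(y-sv).$$

Then $F(s)=0$ for $d<s\le1$. Because $r'(u)=-\bar r'(u)=\mathbb I(u>0)\bar r(u)$, the product rule writes $F$ as a sum of at most $\nu$ products of monotone functions. Its supremum norm and total variation on $[0,1]$ are consequently at most

$$Cw(y)\Big(1+\sum_{i\in I}\frac1{r(\ell_i(y))}\Big)\le\frac{Cw(y)}d.$$

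Integrating by parts and using Lemma A.1(b), we obtain

$$|\partial_J\chi(y)|=\Big|\int_0^d\kappa F\Big|\le Cw(y)\min\{1/d,k^2\}$$

for almost every such $y$. Since $w(y)\le Cd$, we have $(\partial_J\chi)^2/w\le C\min\{1/d,k^2\}$. Each $\ell_i/\ell_i(v)$ has a density bounded by $1$ under $\mathcal N(\theta,I)$. The integral in (5) is therefore at most

$$C+C\int_0^1\min\{1/u,k^2\}\,du\le C\log k.$$

*Step 2: the remainder.* Fix $y$ and let $F_\alpha(s):=\partial_J(w_\alpha*\phi_{1/2})(y-sv_\alpha)$. For any unit vector $v$,

$$\int\frac{(\partial_v^k\partial_J\phi_{1/2})^2}{\phi_{1/2}}\le2^{k+1}(k+1)!.$$

To see this, split the $J$th coordinate vector into components parallel and perpendicular to $v$, and use orthogonality of Hermite polynomials. The Cauchy–Schwarz inequality, (4), and $w^2\le w$ now give

$$|F_\alpha^{(k)}(s)|^2\le C\,2^k(k+1)!\,(w*\phi_{1/2})(y),\qquad s\in S.$$

We also have

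$$\partial_J((w-\chi)*\phi_{1/2})(y)=\sum_\alpha\Big[F_\alpha(0)-\int\kappa_*F_\alpha\Big].$$

By Lemma A.1, the kernel reproduces the Taylor polynomial of $F_\alpha$ of degree $k-1$, and $\int|\kappa_*|\le Ck$. Taylor's theorem and $k!\ge(k/e)^k$ yield

$$\frac{[\partial_J((w-\chi)*\phi_{1/2})]^2}{w*\phi_{1/2}}\le Ck^3\Big(\frac{2e\rho^2}k\Big)^k\le Ce^{-L}. \tag{7}$$

For the last inequality, use $2e/25<1/e$ when $\rho=\sqrt k/5$. When $\rho\le1$, the middle expression is at most $Ck^{-k/2}\le C'e^{-k}$. In the threshold class, $\frac k2\log k\ge L$.

*Step 3: the error.* The function $\chi$ vanishes almost everywhere on $\{w=0\}$, by (4) or because $\chi=w$. The same is then true of $\partial_J\chi$. By (1),

$$E[\partial_J\chi(Y)/w(Y)\mid\omega]=\sum_z\partial_J(\chi*\phi)(\theta).$$

For two independent $\mathcal N(\theta,I)$ vectors, the average and half the difference are independent, and each has covariance $I/2$. Hence (1) also gives

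$$P(z,\ \bar Y\in dy\mid\omega)=(w*\phi_{1/2})(y)\,\phi_{1/2}(y-\theta)\,dy.$$

Since $\phi_{1/2}*\phi_{1/2}=\phi$, it follows from this and (7) that

$$E[B\mid\omega]=\sum_z\partial_J((w-\chi)*\phi)(\theta),\qquad EB^2\le Ce^{-L}.$$

Comparison with (2) shows that the first average in (3) has mean $\mu+EB$. Thus $\hat\mu$ is unbiased if $n_0\ge1$, and has squared bias at most $EB^2$ otherwise. Using (5) and $E(Y_J-V)^2\le t$, we obtain

$$E(\hat\mu-\mu)^2\le C\,\frac{\operatorname{Var}V+\Psi(L)}n+\frac{Ce^{-L}}{\max\{1,n_0\}}.$$

Finally, $\max\{1,n_0\}\ge(N+1)/(2t)$ and $e^{-L}\le(N+1)/n$. □

**Proof of Theorem 3.2.** Let $\bar\Phi$ be the standard normal tail function. Put $\eta:=Y_{(1)}-V$ and $\tau:=Y_{(2)}-V$. Take the branches in (1) to be the orderings of the outputs. Given the seed, the ordering and all outputs except the largest, $\tau$ is determined, and $\eta$ is standard normal conditioned to exceed $\tau$. The bias is therefore $E[\beta(\tau)/\bar\Phi(\tau)]$, where

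$$\beta(x):=\phi(x)-\int_0^\rho\kappa(s)\phi(x+s)\,ds.$$

For $s\ge0$, the Cauchy–Schwarz inequality gives

$$|\phi^{(k)}(x+s)|=\Big|\int_{x+s}^\infty\phi^{(k+1)}\Big|\le\sqrt{(k+1)!\,\bar\Phi(x)}.$$

Taylor's theorem, as in (7), then gives $\beta(x)^2\le Ce^{-k}\bar\Phi(x)$ with $C$ universal.

Now $\tau$ is at most the largest of the $t$ standard normal errors in the run. Hence $P(\bar\Phi(\tau)\le u)\le tu$, and so $E\bar\Phi(\tau)^{-1/2}\le2\sqrt t$. The squared bias is at most $Cte^{-k}\le C/n$.

For the variance, $\phi(x+s)/\bar\Phi(x)\le1+\max\{x,0\}$ for all $s\ge0$. Thus

$$E\kappa(\eta-\tau)^2\le\big(1+E\max\{\tau,0\}\big)\int_0^\rho\kappa^2\le C(\log t)^{1/2}k^{3/2}.$$

Also $E\eta^2\le C\log t$. Each summand of $\hat\mu(t)$ equals $V+\eta-\kappa(\eta-\tau)$, and the result follows. □

**Proof of Lemma B.1.** Define two laws, which differ only in the distribution of $\xi$, by

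$$dP_\pm:=\frac{1+h^2\pm h}{1+E_0h^2}\,dP_0.$$

Let $\bar P$ be their average, and put $f:=h/(1+h^2)$. Then $dP_\pm=(1\pm f)\,d\bar P$ and $|f|\le\frac12$. By (i),

$$E_\pm V^2\le\tfrac32E_0[(1+h^2)V^2]<4,\qquad \Delta:=|E_+V-E_-V|\ge|E_0[hV]|.$$

Consider an idealized experiment with $n$ independent pairs $(\xi_i,\Lambda_i)$. The evaluator sees all the records and then makes $N$ sequential requests. Each request reveals either a chosen $\xi_i$ or a fresh copy of $\xi$. We bound the Kullback–Leibler divergence between the two versions of this experiment by the chain rule, bounding each term by a $\chi^2$ divergence.

Let $\bar f:=\bar E[f\mid\Lambda]=E_0[h\mid\Lambda]/E_0[1+h^2\mid\Lambda]$. One record contributes at most

$$\bar E\frac{4\bar f^2}{1-\bar f}\le8\bar E\bar f^2\le8\|E_0[h\mid\Lambda]\|_2^2.$$

A fresh copy of $\xi$ contributes at most $8\|h\|_2^2$.

Given the past, an unrevealed $\xi_i$ has density $(1\pm f)/(1\pm\bar f)$ with respect to $\bar P(\cdot\mid\Lambda_i)$. These densities differ by $2(f-\bar f)/(1-\bar f^2)$, and each is at least $1/3$. Revealing $\xi_i$ therefore contributes at most $22\zeta_i$, where $\zeta_i:=\bar E[f^2\mid\Lambda_i]$. Repeated requests contribute nothing.

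Whichever indices are requested, the sum of their $\zeta_i$ is at most $N\|h\|_\infty^2$. It is also at most $(N\sum_{i\le n}\zeta_i^2)^{1/2}$, and

$$E_+\zeta_i^2\le\tfrac32\bar Ef^4\le\tfrac32\|h\|_4^4.$$

Since $N\le n$, the requests together contribute at most $35$ times the minimum in (iii). The total divergence is at most $0.43$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$.

Now divide $[0,1)$ into $M$ equal intervals. Give each interval an independent parameter drawn from $P_\pm$, and use it in every slice of that interval. This defines a random objective $g$. As $M\to\infty$, the $n$ runs fall in distinct intervals with probability tending to one. On that event, any evaluation procedure can be emulated in the idealized experiment, since a post-replication can be generated from the parameter of its interval. By the law of large numbers, $\mu(g)\to E_\pm V$ in probability, and $g$ satisfies $\operatorname{Var}V\le4$ with probability tending to one.

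Suppose that $\Delta>0$ and that some procedure has worst-case MSE at most $\Delta^2/32$. Choose whichever of $E_\pm V$ is nearer to its estimate. By Chebyshev's inequality, this test errs with probability at most $1/8+o(1)$ under each hypothesis, a contradiction. □

**Proof of Theorem 4.1.** The upper bound is Theorem 3.1.

For constant objectives, the problem is to estimate a normal mean from at most $T\le(t+1)n$ observations. Hence $R(n,N)\ge1/((t+1)n)$. This settles the Barker class, and all classes when $L$ is bounded. We may therefore assume that $L$ exceeds a sufficiently large constant.

*Step 1: a family of objectives.* Let $\xi=(\Theta,b)$, where $\Theta\sim\mathcal N(0,2)$ and $b$ is an independent uniform sign. On one slice, set

$$g(x_1)=\Theta/2,\qquad g(x_2)=-\Theta/2.$$

At every other point, set $g=b$ if the first bit is $0$, and $g=0$ if it is $1$. Then $V^2\le1+\Theta^2/4$, so $E_0V^2\le3/2$ and $\|V^2\|_2\le2$.

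Let $U:=Y_1-Y_2$ and $A:=(Y_1+Y_2)/2$. The density $p$ of $U$ is that of $\mathcal N(0,4)$. Given $U$, the variable $\Theta$ is $\mathcal N(U/2,1)$. The variable $A$ is independent of $(\Theta,U,b)$. Let $a(u)$ be the probability that the search continues from $x_1$ when $U=u$. Thus $a=\mathbb I_{[-1,1]}$ in the threshold class, and $a=r$ otherwise.

Given a real polynomial $q$ and an independent standard normal variable $Z$, define

$$H(x):=E\,q(2x+2iZ),\qquad \|q\|_a^2:=\int q^2ap,\qquad Q:=\|q(2\Theta+2iZ)\|_4,$$

where $i=\sqrt{-1}$. The polynomial $H$ is real, and $\|H(\Theta)\|_4\le Q$. If $Z'$ is another independent standard normal variable, then $E(Z'+iZ)^j=0$ for $j\ge1$. This gives the first identity below, and Gaussian integration by parts gives the second:

$$E_0[H(\Theta)\mid U]=q(U),\qquad E_0[\Theta H(\Theta)\mid U]=\tfrac12Uq(U)+2q'(U). \tag{8}$$

The likelihood of the record factors into a function of $\Theta$ and a function of $b$, so these variables are conditionally independent given $\Lambda$. If the search does not continue from $x_1$, then $E_0[b\mid\Lambda]=0$. If it does, then $E_0[H(\Theta)\mid\Lambda]=q(U)$. Hence

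$$\|E_0[bH(\Theta)\mid\Lambda]\|_2\le\|q\|_a. \tag{9}$$

*Step 2: the effect on the mean.* Given $U=u$, $b$, and continuation from $x_1$, the probability that $x_1$ survives to the end is

$$\sigma_b(u)=E\big[(r*\phi)(u/2+A-b)^{t-2}\big].$$

The function $r*\phi$ is strictly increasing, takes values in $(0,1)$, and has a bounded derivative. Since $t\ge3$, the function $D:=(\sigma_{-1}-\sigma_1)/2$ is strictly positive, and $D$ and $D'$ are bounded. Put $\bar\sigma:=(\sigma_{-1}+\sigma_1)/2$.

Runs that do not continue from $x_1$ are unaffected by $b$, so they contribute nothing to $\Gamma:=E_0[bH(\Theta)V]$. In the other runs, $V=\Theta/2$ if $x_1$ survives and $V=b$ if it does not. Averaging over $b$ and using (8),

$$\Gamma=E_0\Big[H(\Theta)a(U)\Big(1-\bar\sigma(U)-\frac\Theta2D(U)\Big)\Big]=\int ap\,\Big[(1-\bar\sigma)q-D\Big(\frac{uq}4+q'\Big)\Big]du.$$

Integrate the term containing $q'$ by parts, using $p'=-up/4$:

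$$\Gamma=\int qpD\,da+\int apq\,\Big(1-\bar\sigma+D'-\frac{uD}2\Big)du.$$

By the Cauchy–Schwarz inequality,

$$|\Gamma|\ge\Big|\int qpD\,da\Big|-C\|q\|_a. \tag{10}$$

*Step 3: the polynomial.* We choose $q$ so that

$$\|q\|_a^2\le C\Psi(L),\qquad \Big|\int qpD\,da\Big|\ge c\Psi(L),\qquad Q^4\le e^{L-3}=\frac{n+1}{N+1}. \tag{11}$$

In the first three cases below, take $k=\lfloor\gamma L\rfloor$ and $\rho=20\sqrt k$. In each of them $|q|\le k^2$ on $[0,\rho]$. Lemma A.2 then gives $Q\le Ck^2(3e)^k$, so the last condition in (11) holds for a small fixed $\gamma>0$. The same lemma shows that the region $|u|>\rho$ contributes $O(1)$ to $\|q\|_a^2$.

*Greedy class.* Take $q=\kappa$, regarded as a polynomial on the whole line. The function $a$ vanishes on the negative axis, and $da$ is a unit mass at $0$. By Lemma A.1(a), $q(0)=\int_0^\rho q^2=k^{3/2}/20$.

*$\epsilon$-greedy class.* Take $q=\kappa^\circ$. The measure $da$ is a mass $1-2\epsilon$ at $0$. By Lemma A.1(c), $q(0)=\int_{-\rho}^\rho q^2\asymp k^{1/2}$.

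*Metropolis class.* Take $q(u)=K(u)/u$, which is a polynomial because $K(0)=0$. On $[0,\rho]$ we have $0\le q(u)\le\min\{k^2/\rho,2/u\}$. Since $a(u)\le\max\{u,0\}$, it follows that $\|q\|_a^2\le C\log k$.

Here $da=e^{-u}du$ on $(0,\infty)$. By Lemma A.1(b), $q(u)\ge1/(2u)$ on $[640k^{-3/2},1]$, and $pD$ is bounded below on $[0,1]$. The contribution from $u>\rho$ is $O(1)$, by Lemma A.2 and the Cauchy–Schwarz inequality. Thus $\int qpD\,da\ge c\log k$ for large $k$.

*Threshold class.* Take $k=\lfloor\gamma L/\log L\rfloor$, $\rho=2$ and $q(u)=\kappa(u+1)$. The measure $da$ has mass $1$ at $-1$ and mass $-1$ at $1$. Lemma A.1(a) gives

$$q(-1)=\int_{-1}^1q^2=k^2/2,\qquad |q(1)|=k/2.$$

Bernstein's growth bound gives $|q(z)|\le k^2(1+2|z|)^k$. Gaussian moment bounds then give $Q\le k^2(Ck)^{k/2}$, and (11) holds for a small fixed $\gamma$.

*Step 4: conclusion.* Let $\lambda:=\max\{1,\|q\|_a\}$ and

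$$h:=\frac{bH(\Theta)}{10\lambda\sqrt n}.$$

Condition (ii) of Lemma B.1 follows from (9). By (11),

$$\|h\|_4^2\le\frac1{100n}\sqrt{\frac{n+1}{N+1}}\le\frac1{50}.$$

The first inequality gives (iii), because $N(n+1)\le n(N+1)$. The second gives (i), using $E_0h=0$ and the moment bounds on $V$ from Step 1.

By (10) and (11), $|\Gamma|\ge c\Psi(L)-C\Psi(L)^{1/2}$, which is at least a constant multiple of $\Psi(L)$ for large $L$. Therefore

$$R(n,N)\ge\frac{\Gamma^2}{3200\,\lambda^2n}\ge\frac{c\,\Psi(L)}n.\qquad\square$$

**Proof of Theorem 4.3.** If $N\ge1$, one post-replication at each of $N$ returned solutions gives MSE at most $5/N$. If $N=0$, the output $Y_J$ of a single run has bounded MSE. This proves the upper bound.

For the lower bound, let $\xi=(\Theta,\zeta,b)$ have independent components, with $\Theta\sim\mathcal N(0,\frac12)$, $\zeta\sim\mathcal N(0,\frac14)$, and $b$ a uniform sign. On one slice, set

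$$g(x)=\begin{cases}\Theta x,&b=1,\\[2pt] x\big[\tfrac x2-(\Theta-\tfrac x2)\cos\pi x+\zeta\sin\pi x\big],&b=-1.\end{cases}$$

In both cases $g(\pm1)=\pm\Theta$. Hence $U$ is standard normal, and $\eta:=\Theta-U/2$ is $\mathcal N(0,\frac14)$ and independent of $U$. The variable $A=(Y_1+Y_2)/2$ is independent of $(U,\eta,\zeta,b)$.

The true value of the third solution is $U^2/2+U\eta_b$, where

$$\eta_1:=\eta,\qquad \eta_{-1}:=-\eta\cos\pi U+\zeta\sin\pi U.$$

Given $(U,A)$, each $\eta_b$ is $\mathcal N(0,\frac14)$. The record thus has the same distribution for both values of $b$, so $E_0[b\mid\Lambda]=0$. Also

$$E_0V^2\le E\Theta^2+E[\Theta^2U^2]=\tfrac32.$$

Of the first two solutions, the one with the larger output has output $A+|U|$ and true value $|U|/2+\eta\operatorname{sgn}U$. With $Z$ the third error, it is returned on the event

$$\mathcal E_b:=\{U^2/2+U\eta_b+Z<A+|U|\}.$$

Consequently,

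$$V=(U^2/2+U\eta_b)\,\mathbb I(\mathcal E_b^c)+\tfrac12|U|\,\mathbb I(\mathcal E_b)+\eta\operatorname{sgn}(U)\,\mathbb I(\mathcal E_b).$$

The expectations of the first two terms do not depend on $b$. For the third, note that $E[\eta\mid U,A,Z,\eta_{-1}]=-\eta_{-1}\cos\pi U$. It follows that

$$E_0[bV]=\tfrac12E\big[(1+\cos\pi U)\,\eta\operatorname{sgn}(U)\,\mathbb I(\mathcal E_1)\big].$$

Given $U\ne0$, the variable $\eta\operatorname{sgn}U$ is centered, and $P(\mathcal E_1\mid U,\eta)$ is a strictly decreasing function of it. Since $1+\cos\pi U>0$ almost surely, $E_0[bV]$ is a strictly negative constant.

Lemma B.1 applies with $h=b/(10\sqrt{N+1})$ and gives $R(n,N)\ge c/(N+1)$. □
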